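# Beating Greedy for Online Throughput Maximization in Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online broadcast scheduling of unit-size pages, where the goal is to maximize the weight of the requests served within their time windows. The greedy algorithm is 2-competitive, and this ratio has been stated to be optimal even for randomized algorithms. We show that it is not optimal against an oblivious adversary. Without extra speed, we obtain the ratio 1.863 in general, the ratio $e/(e-1)+O(\sqrt{\log L/L})$ on a single channel when requests are announced $L$ slots in advance, and exactly $e/(e-1)\approx1.582$ on 70 or more channels with no advance notice. The constant $e/(e-1)$ is optimal among algorithms that learn deadlines only a bounded time ahead. The upper bounds extend to unimodal profit functions. For arbitrary profit functions, we prove that greedy is optimal among randomized algorithms at every integer speed.

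## 1 Introduction

A server that broadcasts a page, or probes a sensor, answers all outstanding requests for it at once. When requests have deadlines and arrive online, this creates a dilemma. A broadcast is partly wasted if more requests for the page arrive just after it, but waiting risks losing the requests already present.

Offline, a 0.7759-approximation is known for maximum throughput [11]. Online, Kim and Chwa [14] showed that greedy is 2-competitive. Chekuri et al. [4] extended this to time-dependent profits and proved that greedy with speed $s$ is $(1+1/s)$-competitive. Citing [14], they also state that no algorithm, even a randomized one, beats 2 at unit speed. We know of no earlier algorithm that does.

More is known when all requests are for different pages. This special case is packet scheduling with deadlines, and the best published randomized ratio that we know of is $e/(e-1)$ [5]. That analysis exchanges two transmissions in the optimal schedule. With broadcasts, such an exchange can separate requests that were served together. We show that the same constant can nevertheless be approached with bounded advance notice, and attained with a constant number of channels.

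### 1.1 Problem Definitions

There is a finite set of pages, and time is slotted. The algorithm and the optimum both have $m$ *channels*, so each may broadcast $m$ pages per slot. The standard model has $m=1$. We use two objectives from [4].

1. **MAX-THP.** Request $j$ has a page $p_j$, a weight $w_j\ge0$ and a window $I_j=[a_j,d_j]$. It is satisfied if $p_j$ is broadcast during $I_j$. The goal is to maximize the satisfied weight.
2. **MAX-PFT.** Request $j$ has a profit function $g_j\ge0$, and earns the largest $g_j(t)$ over the slots $t$ in which $p_j$ is broadcast. Here $a_j$ denotes the first slot of positive profit.

With *notice* $L$, request $j$ is fully revealed by the start of slot $a_j-L$. The usual online model has $L=0$. Positive notice is natural in the sensor application of [4], where clients register queries about future times.

An algorithm for MAX-THP is *$L$-sighted* if its action in slot $t$ depends only on its random choices and on the instance truncated to slots at most $t+L$. Such an algorithm can run with notice $L$, and it makes no use of distant deadlines.

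An algorithm is $c$-competitive if its expected profit is at least $\mathrm{OPT}/c$ on every fixed instance. Our algorithms maximize concave functions and sample real numbers. We do not track numerical precision.

### 1.2 Outline of Results

**A Single Channel:** We give a 0-sighted 1.863-competitive algorithm, which works for every $m$ (Theorem 1). It is a short reduction to the online correlated selection scheme of Blanc and Charikar [2], who built on [7].

We then give an $L$-sighted algorithm with ratio $e/(e-1)+O(\sqrt{\log L/L})$ (Theorem 2). It starts from $\alpha$-point rounding [1] and contention resolution in the spirit of [9]. The new step is to redraw a page's offset when the page is due, and to use the old offset as its priority in collisions.

**Several Channels:** For $m\ge70$ we give a 0-sighted algorithm whose ratio is $e/(e-1)$, with no error term (Theorem 3). Nearly lossless online rounding of small fractions is known for matching in regular graphs [6], where each vertex is needed once. We need a guarantee on every time interval, with an error small enough for the fractional algorithm to absorb. Our rounding process is analyzed with one forward and one backward martingale, an idea due to Lyons and Zheng [15]. It uses an exponential race, as does the selection scheme of [10].

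The slicing reduction of [4, Lemma 1] replaces a unimodal profit function by its level sets, which are windows. It can be applied online, so all three ratios hold for unimodal MAX-PFT under the same assumptions on notice and channels.

**Lower Bounds:** For all fixed $m$ and $L$, no $L$-sighted algorithm beats $e/(e-1)$, and no deterministic algorithm beats 2. For arbitrary profit functions, no randomized $s$-speed algorithm beats $1+1/s$. Thus the randomized lower bound stated in [4] fails for MAX-THP but holds for general MAX-PFT. These results are in Appendix A.

## 2 Preliminaries

### 2.1 A Pricing Rule for Fractional Schedules

Each of our algorithms computes a fractional schedule and rounds it online. The fractional schedule never depends on the outcome of the rounding. It is computed by the following rule, which adapts the primal-dual method for online allocation [3, 16].

Time is divided into *rounds* of consecutive slots, and some slots may be declared *spare*. A fractional schedule for a round consists of values $x_p^t\in[0,1]$ with $\sum_p x_p^t\le m$, equal to zero in spare slots. Let $X_j$ be the sum of $x_{p_j}^t$ over the slots of the round that lie in $I_j$.

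Each request whose window meets the round is either *open*, with a continuous nonincreasing function $\pi_j(\cdot)\ge0$, or *closing*, with a constant $\pi_j\ge0$. The rule chooses $x$ to maximize

$$\sum_{j\text{ open}}w_j\int_0^{X_j}\pi_j(z)\,dz+\sum_{j\text{ closing}}w_j\pi_j\min(X_j,1).\tag{1}$$

In this round, an open request has *price* $\pi_j(X_j)$ and *pays* $X_j$ times its price. A closing request has price $\pi_j$ and pays $\min(X_j,1)$ times its price. Let $\mathrm{pay}_j$ be the total payment of $j$ over all rounds, and let $\mathrm{last}_j$ be its last price.

**Lemma 1** *Suppose that each request's prices are at most $\Gamma$ and never increase from round to round. If $v_j\ge\mathrm{pay}_j+\Gamma-\mathrm{last}_j$ for all $j$, then $\sum_jw_jv_j$ is at least $\Gamma$ times the throughput of any schedule $O$ that avoids the spare slots.*

**Proof:** Fix a round, and let $X_j^*$ be the value of $X_j$ under $O$. Moving from $x$ slightly toward $O$ cannot increase (1). By concavity of $\min(\cdot,1)$,

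$$\sum_{j\text{ open}}w_j\pi_j(X_j)(X_j^*-X_j)+\sum_{j\text{ closing}}w_j\pi_j\big(\min(X_j^*,1)-\min(X_j,1)\big)\le0.$$

So the weighted payments in the round are at least the weighted prices of the requests that $O$ satisfies in it. Let $S$ be the set of all requests satisfied by $O$. Summing over rounds gives $\sum_jw_j\mathrm{pay}_j\ge\sum_{j\in S}w_j\mathrm{last}_j$. Now add the nonnegative terms $w_j(\Gamma-\mathrm{last}_j)$. □

### 2.2 The Selection Scheme of [2]

A *selection rule* receives a fixed sequence of probability vectors over the pages, one at a time, and selects one page for each. To round slot $t$, we give it the vector $x^t/m$ a total of $m$ times and broadcast the selected pages. A dummy page takes any unused probability.

Blanc and Charikar [2, Theorems 5–7 and Section 10] construct a selection rule and a differentiable convex function $f:[0,\infty)\to[0,1]$ with the following properties.

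**(P1)** If a page has total mass $y$ in a run of consecutive steps, the probability that it is never selected in that run is at most $f(y)$.

**(P2)** $1-\int_0^\infty e^{-y}f(y)\,dy\ge0.5368$.

## 3 Throughput Maximization on a Single Channel

### 3.1 Beating Greedy without Notice

**Theorem 1** *For every $m\ge1$, there is a 0-sighted randomized 1.863-competitive algorithm for MAX-THP.*

**Proof:** Since $f$ is convex and bounded, it is nonincreasing. Hence $K(y)=\int_0^\infty e^{-z}f(y+z)\,dz$ is convex and nonincreasing. It follows that $P=-K'=f-K$ is continuous, nonnegative and nonincreasing. Put $\Gamma=1-K(0)$, and note that $P(0)\le\Gamma$.

Make each slot a round and keep all requests open. A request whose window has received mass $y$ so far uses $\pi_j(X)=P(y+X)$. Round with the scheme of Section 2.2. If the final mass of $j$ is $y$, then $j$ is satisfied with probability at least

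$$1-f(y)=\int_0^yP+\Gamma-P(y)\ge\mathrm{pay}_j+\Gamma-\mathrm{last}_j.$$

Lemma 1 and (P2) complete the proof. □

### 3.2 Approaching $e/(e-1)$ with Advance Notice

**Theorem 2** *Let $m=1$, $L\ge2$ and $R=\lceil\sqrt{6L\ln L}\,\rceil<L$. There is an $L$-sighted randomized algorithm for MAX-THP with expected throughput at least*
$$\Big(1-\frac1e\Big)\Big(1-\frac1L\Big)\Big(1-\frac RL\Big)\mathrm{OPT}.$$

Divide time into rounds of $L$ slots, with a uniformly random shift. The last $R$ slots of each round are spare. Let $\mathrm{OPT}'$ be the best throughput of a schedule avoiding the spare slots. Each slot is spare with probability $R/L$, so $\mathrm E[\mathrm{OPT}']\ge(1-R/L)\mathrm{OPT}$. From now on, fix the shift.

A request whose window meets a round is open if the window contains the last slot of the round, and closing otherwise. Put

$$P(y)=\max(1-e^{y-1},0),\qquad\Gamma=1-1/e.$$

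If its window received mass $y$ in earlier rounds, an open request uses $\pi_j(X)=P(y+X)$, and a closing request uses $\pi_j=P(y)$. An $L$-sighted algorithm can apply the pricing rule at the start of each round.

For the rounding, every page keeps a *phase* $r$. Initially the phases are independent and uniform in $[0,1)$.

> **Algorithm: MARK-AND-QUEUE** (one round)
>
> 1. Consider each page $p$ independently. Let $M=\sum_tx_p^t$ and $\mu=\min(M,1)$. Represent the slots by consecutive half-open subintervals of $[0,M)$ of lengths $x_p^t$.
>    - If $r\ge\mu$, set $\zeta=r$.
>    - If $r<\mu$, give $p$ the *rank* $\rho_p=r/\mu$, and draw $\zeta$ afresh, uniformly from $[0,\mu)$.
>
>    Put a *mark* of $p$ on every slot whose subinterval meets $\zeta+\mathbb Z$. The new phase is $(\zeta-M)\bmod1$.
> 2. In a slot $t$ with marks, broadcast the marking page with the smallest *key* $-\ln(1-\rho_px_p^t)/x_p^t$, and put the other marks in a queue.
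> 3. In a slot without marks, remove a mark from the queue, if there is one, and broadcast its page. Discard the queue when the round ends.

Only pages with a rank make marks. If $r$ is uniform, then so are $\zeta$ and the new phase. Hence $p$ marks slot $t$ with probability $x_p^t$, and given this event, its rank is uniform in $[0,1)$. The marks and ranks of different pages are independent.

The first lemma shows that redrawing $\zeta$ costs open requests nothing.

**Lemma 2** *Suppose that $j$ is open in a round, and that its window has received total mass $y$ by the end of that round. Then $I_j$ contains no mark of $p_j$ so far if and only if the new phase $r'$ of $p_j$ is less than $1-y$.*

**Proof:** In the first round of $j$, its window corresponds to $[M-y,M)$. The last point of $\zeta+\mathbb Z$ below $M$ is $M+r'-1$. So the window has no mark exactly when $r'<1-y$.

In a later round, the window covers all of $[0,M)$. By induction it remains unmarked exactly when $\mu\le r<1-y+M$. If $r\ge\mu$, then $M<1$ and $r'=r-M$, so this condition says that $r'<1-y$. If $r<\mu$, the window is marked, and $r'\ge1-M\ge1-y$. □

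**Lemma 3** *Condition on all random choices of a page $p$.*

*(a) If $p$ marks slot $t$, then it is broadcast in slot $t$ with probability at least $e^{-\rho_p}$.*

*(b) Any given round ends with an empty queue with probability at least $1-1/L$.*

**Proof:** (a) Write $x_q=x_q^t$, and let $\kappa$ be the key of $p$. Another page $q$ marks $t$ with key at most $\kappa$ with probability $\min(x_q,1-e^{-\kappa x_q})$. Thus $p$ wins with probability at least $\prod_{q\ne p}e^{-\kappa x_q}\ge e^{-\kappa(1-x_p)}$. Since $-\ln(1-z)\le z/(1-z)$,

$$\kappa(1-x_p)\le\frac{\rho_p(1-x_p)}{1-\rho_px_p}\le\rho_p.$$

(b) Suppose that the queue ends nonempty. Consider the suffix of the round after its last idle slot, or the whole round if no slot is idle. It contains more marks than slots. So it consists of some number $k\ge1$ of non-spare slots and all $R$ spare slots, and it has at least $k+R+1$ marks.

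In a fixed suffix, the number of marks of a page is its mass there rounded up or down, and has that mass as its mean. The masses sum to at most $k$, and $p$ exceeds its mass by at most 1. So the other pages together exceed their mean by at least $R$. Their counts are independent, with total variance at most $L$. By Bernstein's inequality this has probability at most $e^{-R^2/(3L)}\le L^{-2}$. There are at most $L$ suffixes. □

**Lemma 4** *Let $y$ be the mass that $j$ receives while open, and $X$ the mass it receives while closing ($X=0$ if it is never closing). Then $j$ is satisfied with probability at least $(1-1/L)v_j$, where*
$$v_j=\min(y,1)+P(y)\min(X,1).$$

**Proof:** Put $u=\max(1-y,0)$. By Lemma 2, with probability $1-u$ the window gets a mark of $p_j$ in a round in which $j$ is open. If the first such round ends with an empty queue, that mark is served within $I_j$. By Lemma 3(b), this case contributes at least $(1-1/L)\min(y,1)$.

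Now suppose $X>0$, and consider the round in which $j$ is closing. The window has no earlier mark exactly when the phase $r$ at the start of this round is less than $u$. This also holds if $j$ was never open, since then $u=1$.

Given any $r<\mu$, the fresh offset $\zeta$ puts a mark in $I_j$ with probability $\min(X,1)/\mu$. By Lemma 3(a), the first such mark is served in its own slot with probability at least $e^{-r/\mu}$. This disjoint case therefore contributes at least

$$\frac{\min(X,1)}{\mu}\int_0^{\min(u,\mu)}e^{-r/\mu}\,dr\ \ge\ \min(X,1)\,(1-e^{-u})=P(y)\min(X,1).\qquad\square$$

**Proof of Theorem 2:** We have $\mathrm{pay}_j\le\int_0^yP+P(y)\min(X,1)$ and $\mathrm{last}_j=P(y)$. Direct integration gives $\min(y,1)=\int_0^yP+\Gamma-P(y)$. So Lemma 1 applies, and $\sum_jw_jv_j\ge\Gamma\cdot\mathrm{OPT}'$. Apply Lemma 4 and average over the shift. □

## 4 Throughput Maximization on Several Channels

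In this section we remove both the notice and the error term.

**Theorem 3** *For every $m\ge70$, there is a 0-sighted randomized $e/(e-1)$-competitive algorithm for MAX-THP.*

Lemma 1 charges a request only the price at the end of a round. A slot that gives it mass $x$ therefore leaves a surplus of order $x^2$. We design a selection rule whose total loss is covered by this surplus.

### 4.1 A Selection Rule

Again each page has a phase $r_p$, and initially the phases are independent and uniform in $[0,1]$.

> **Algorithm: RACE** (one step, with probability vector $z$)
>
> 1. Let $U=\max\{(1-r_p)^{1/z_p}:z_p>0\}$, and select the page $W$ attaining the maximum.
> 2. Put $s_p=1-(1-r_p)U^{-z_p}$, so that $s_W=0$. Put $s'_W=1$, and $s'_p=s_p$ for $p\ne W$.
> 3. Draw one uniform $V\in[0,1]$, and set $r_p\leftarrow s'_pV^{z_p}$ for all $p$.

All phases move down until one reaches 0. That page restarts at 1, and all phases move down again.

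**Lemma 5** *After every step the phases are independent and uniform. In each step $\Pr[W=p]=z_p$, and $U$ is uniform and independent of the tuple consisting of $W$, $s$, $V$ and all later draws.*

**Proof:** Suppose that the phases are independent and uniform before the step. On the event $W=w$, change variables by

$$1-r_w=U^{z_w},\qquad1-r_q=(1-s_q)U^{z_q}\quad(q\ne w).$$

The new variables range over a unit cube, and the Jacobian has absolute value $z_wU^{z_w-1}U^{1-z_w}=z_w$. Hence $W$ has law $z$, and given $W$, the variables $U$ and $(s_q)_{q\ne W}$ are independent and uniform. This proves the second sentence.

Step 3 applies the same change of variables, with $V$ in place of $U$ and $s_q$ in place of $1-s_q$. These have the same joint law as before, so the new phases are independent and uniform. □

**Lemma 6** *Fix a page and a run of consecutive steps, numbered $1,\dots,k$, in which it has masses $z_1,\dots,z_k$. Let $\mathcal W$ be the set of these steps in which it is selected, $N=|\mathcal W|$, and $c_i=z_i/(1+z_i)$. For every real $\theta\ne0$ with $2\theta c_i<1$ for all $i$,*
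$$\mathrm E\Big[e^{\theta N}\prod_{i\in\mathcal W}(1-2\theta c_i)^{1/2}\Big]\le\frac{\sinh\theta}{\theta}\prod_{i=1}^k(1-2\theta c_i)^{-1/2}.$$

**Proof:** Subscripts now denote steps, and $r_0$ is the page's phase before the run. Its two moves in step $i$ are

$$\beta_i=r_{i-1}-s_i=(1-s_i)(1-U_i^{z_i}),\qquad\varphi_i=s'_i-r_i=s'_i(1-V_i^{z_i}).$$

Since $s'_i-s_i$ is the indicator of $i\in\mathcal W$,

$$\sum_i(\beta_i+\varphi_i)=r_0-r_k+N.\tag{2}$$

Let $\Lambda_i(\lambda)=-\ln(1-\lambda c_i)$. For uniform $V$ and $\lambda c_i<1$ we claim that

$$\mathrm E\,e^{\lambda(1-V^{z_i})}\le e^{\Lambda_i(\lambda)}.\tag{3}$$

This is trivial if $z_i=0$. Otherwise $1-V^{z_i}$ has law $\mathrm{Beta}(1,1/z_i)$. Its product with an independent $Y\sim\mathrm{Gamma}(1+1/z_i)$ is a standard exponential variable. Since $\mathrm E[c_iY]=1$, Jensen's inequality over $Y$ gives (3).

Define

$$A=e^{-2\theta r_0}\prod_ie^{2\theta\varphi_i-\Lambda_i(2\theta s'_i)},\qquad B=e^{2\theta r_k}\prod_ie^{2\theta\beta_i-\Lambda_i(2\theta(1-s_i))}.$$

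Each $V_i$ is independent of $s'_i$ and of everything earlier. Integrating out $V_k,\dots,V_1$ in this order with (3) gives $\mathrm EA\le\mathrm Ee^{-2\theta r_0}$.

By Lemma 5, each $U_i$ is independent of the tuple consisting of $s_i$, $r_k$ and all variables of later steps. Integrating out $U_1,\dots,U_k$ in this order gives $\mathrm EB\le\mathrm Ee^{2\theta r_k}$.

Both $r_0$ and $r_k$ are uniform, so Cauchy–Schwarz yields $\mathrm E\sqrt{AB}\le\sinh\theta/\theta$.

Finally, consider $\Lambda_i(2\theta s'_i)+\Lambda_i(2\theta(1-s_i))$. It equals $2\Lambda_i(2\theta)$ if $i\in\mathcal W$. Otherwise it is at most $\Lambda_i(2\theta)$, because $\Lambda_i$ is convex and vanishes at 0. With (2), this shows that $\sqrt{AB}$ is at least the random variable in the lemma. □

### 4.2 The Guarantee for One Request

We round each slot by $m$ steps of RACE, as in Section 2.2. Suppose that the first $t$ slots of a request's window have masses $x_1,\dots,x_t\in[0,1]$. Define

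$$u_t=\max\Big(1-\sum_{i\le t}x_i,\,0\Big),\qquad b_t=u_{t-1}-u_t,\qquad o_t=x_t-b_t.$$

Thus $b_t$ is the part of $x_t$ within the first unit of mass, and $o_t$ is the overflow. Put

$$\sigma_t=\frac14\Big(\sum_{i\le t}b_i^2\Big)^{1/2},\qquad\varepsilon_t=\frac34\sigma_te^{-u_t/\sigma_t},\qquad Q_t=\prod_{i\le t}\Big(1+\frac{5o_i}{6\sigma_t}\Big)^{-1},$$

and let $h_t=u_t+\varepsilon_tQ_t$. If $\sigma_t=0$, take $\varepsilon_t=0$ and $Q_t=1$. Note that $\sigma_t\le1/4$. Overflow occurs only when $u_t=0$, and from then on $\sigma_t$ is constant.

**Lemma 7** *If $m\ge70$, the request is unsatisfied after these $t$ slots with probability at most $h_t$.*

**Proof:** Write $\sigma=\sigma_t$, and assume $\sigma>0$, since otherwise $h_t=1$. Let $y=\sum_ix_i$, and let $N$ count the selections of the page in these $mt$ steps. We distinguish two cases.

*Case 1: $y\le1$.* Since $\mathrm EN=y$, we have $\Pr[N=0]=u_t+\mathrm E\max(N-1,0)$.

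For a step of mass $z=x_i/m$, put $\omega=2z/\sigma$. Then $\omega\le8/m$, and summing over steps, $\sum\omega=2y/\sigma$ and $\sum\omega^2=64/m$. The inequality $-\ln(1-\omega)\le\omega+\omega^2/(2(1-\omega))$ gives

$$\prod(1-\omega)^{-1/2}\le\exp\Big(\frac y\sigma+\frac{16}{m-8}\Big).$$

Let $q=e^{1/\sigma}(1-8/m)^{1/2}$. As $q\ge2$, we have $\max(N-1,0)\le q^{N-2}$. Lemma 6 with $\theta=1/\sigma$, together with $c_i\le z_i$, now gives

$$\mathrm E\max(N-1,0)\le\frac\sigma2\cdot\frac m{m-8}\,e^{16/(m-8)}\,e^{-u_t/\sigma}\le\varepsilon_t.$$

The last step uses $\frac{70}{62}e^{16/62}<1.47$.

*Case 2: $y>1$.* Lemma 6 with $\theta=-1/\sigma$ gives

$$\Pr[N=0]\le\frac\sigma2\exp\Big(\frac1\sigma-\sum_iF(x_i)\Big),\qquad F(x)=\frac m2\ln\Big(1+\frac{2x}{\sigma(m+x)}\Big).$$

With $z=x/m\le1/70$,

$$F'(x)=\frac1{\sigma(1+z)^2+2z(1+z)}\ge\frac1{\sigma+3x/m}.$$

Integrate this over $[0,b_i]$ and over $[b_i,b_i+o_i]$. Since $3b_i/m\le12\sigma/m\le\sigma/5$,

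$$F(x_i)\ge\frac{b_i}\sigma-\frac{3b_i^2}{2m\sigma^2}+\int_0^{o_i}\frac{dv}{6\sigma/5+v}.$$

Now $\sum b_i=1$ and $\sum b_i^2=16\sigma^2$. Hence $\Pr[N=0]\le\frac\sigma2e^{24/m}Q_t\le\frac34\sigma Q_t=h_t$. □

### 4.3 Paying for the Rounding Error

Let $\psi(h)=1-e^{-h}$.

**Lemma 8** *As a function of $x_t$, the value $h_t$ is continuous and nonincreasing, and it equals $h_{t-1}$ at $x_t=0$. Moreover, for every $T$,*
$$\sum_{t\le T}x_t\psi(h_t)\le\int_{h_T}^1\psi.$$

**Proof:** Add the mass of each slot continuously. While $u>0$, we have $0\le d\sigma/dx\le1/4$. Therefore

$$\frac{d\varepsilon}{dx}=\frac34e^{-u/\sigma}\Big(1+\Big(1+\frac u\sigma\Big)\frac{d\sigma}{dx}\Big)\in\Big[0,\frac{15}{16}\Big].$$

So $\varepsilon$ is nondecreasing and $u+\varepsilon$ is nonincreasing. Once $u=0$, only $Q$ changes, and it decreases. This proves the first statement.

Put $\Delta_t=h_{t-1}-h_t$, $\delta_t=\varepsilon_t-\varepsilon_{t-1}$ and $\sigma=\sigma_T$, and assume $\sigma>0$, as the other case is trivial. The preceding argument shows that $\delta_t\ge0$ and $\Delta_t\ge b_t-\delta_t\ge0$. In particular, $x_t-\Delta_t\le\delta_t+o_t$.

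Since $\psi'\ge1/e$ on $[0,1]$, we have $\int_{h_t}^{h_{t-1}}\psi\ge\Delta_t\psi(h_t)+\Delta_t^2/(2e)$. Since also $\psi(h)\le h$, it suffices to prove

$$\sum_t\delta_th_t+\sum_to_th_t\le\frac1{2e}\sum_t\Delta_t^2.\tag{4}$$

For the first sum, use $h\le u+\varepsilon$ and integrate by parts along the continuous process. At all times $\varepsilon\le\frac34\sigma e^{-u/\sigma}$, so

$$\sum_t\delta_th_t\le\int(u+\varepsilon)\,d\varepsilon\le u_T\varepsilon_T+\frac34\sigma^2e^{-u_T/\sigma}+\frac{\varepsilon_T^2}2\le\Big(\frac34+\frac9{32}\Big)\sigma^2.$$

The last step uses $(1+v)e^{-v}\le1$.

For the second sum, if $o_t>0$ then $h_t=\frac34\sigma Q_t$ and $o_tQ_t=\frac65\sigma(Q_{t-1}-Q_t)$. The sum telescopes to at most $\frac9{10}\sigma^2$. So the left side of (4) is at most $1.93125\,\sigma^2$.

For the right side, the triangle inequality gives

$$\|\Delta\|_2\ge\|b\|_2-\|\delta\|_2\ge4\sigma-\varepsilon_T\ge\tfrac{13}4\sigma.$$

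Thus the right side is at least $\frac{169}{32e}\sigma^2>1.94\,\sigma^2$. □

**Proof of Theorem 3:** Make each slot a round and keep all requests open. In the $t$-th slot of its window, request $j$ uses $\pi_j(X)=\psi(h_t)$, evaluated at $x_t=X$. By Lemma 8 these functions are admissible, and the prices never increase and are at most $\Gamma=\psi(1)=1-1/e$. Round with RACE. No deadline is used before it has passed.

By Lemmas 7 and 8, a request whose window has $T$ slots is satisfied with probability at least

$$1-h_T=\int_{h_T}^1\psi+\Gamma-\psi(h_T)\ge\mathrm{pay}_j+\Gamma-\mathrm{last}_j.$$

Lemma 1 completes the proof. □

## 5 Conclusions

We have not reached $e/(e-1)$ on a single channel without notice, where our bound is 1.863. Any selection rule satisfying (P1) with a better convex $f$ would improve it. The matching ratio of [2] has recently been raised to 0.556 [10] and 0.6 [8], but we have not determined whether those algorithms yield such a rule.

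Our lower bound of $e/(e-1)$ applies only to algorithms of bounded sight. An algorithm that uses distant deadlines might do better.

## References

[1] N. Bansal, M. Charikar, S. Khanna and J. Naor. Approximating the average response time in broadcast scheduling. *SODA*, 2005.

[2] G. Blanc and M. Charikar. Multiway online correlated selection. *FOCS*, 2021. arXiv:2106.05579.

[3] N. Buchbinder, K. Jain and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

[4] C. Chekuri, A. Gal, S. Im, S. Khuller, J. Li, R. McCutchen, B. Moseley and L. Raschid. New models and algorithms for throughput maximization in broadcast scheduling. *WAOA*, 2010.

[5] F. Chin, M. Chrobak, S. Fung, W. Jawor, J. Sgall and T. Tichý. Online competitive algorithms for maximizing weighted throughput of unit jobs. *J. Discrete Algorithms*, 2006.

[6] I. R. Cohen and D. Wajc. Randomized online matching in regular graphs. *SODA*, 2018.

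[7] M. Fahrbach, Z. Huang, R. Tao and M. Zadimoghaddam. Edge-weighted online bipartite matching. *FOCS*, 2020.

[8] A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.

[9] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: improving the factor of $1-1/e$. *FOCS*, 2006.

[10] Z. Huang, K. Patton, P. Yang and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

[11] S. Im and M. Sviridenko. Optimizing maximum flow time and maximum throughput in broadcast scheduling. arXiv:1309.3675, 2013.

[12] M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: greedy is optimal. *SODA*, 2013.

[13] R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[14] J. Kim and K. Chwa. Scheduling broadcasts with deadlines. *Theor. Comput. Sci.*, 325:479–488, 2004.

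[15] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[16] A. Mehta, A. Saberi, U. Vazirani and V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.

## A Lower Bounds

Part (a) below adapts the instance of [13]. Part (b) extends the deterministic bound of [14] to all $m$ and $L$. Part (c) combines random departures with the diminishing returns of coverage, as [12] does, but it needs no complexity assumption and reveals each profit function in full.

**Theorem 4** *Fix $m\ge1$ and a notice $L\ge0$.*

*(a) No $L$-sighted randomized algorithm for MAX-THP has ratio below $e/(e-1)$.*

*(b) No deterministic algorithm for MAX-THP has ratio below 2.*

*(c) For every integer $s\ge1$, no randomized algorithm for general MAX-PFT that makes $sm$ broadcasts per slot has ratio below $1+1/s$.*

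**Proof of (a):** Take $kbm$ pages, each with one unit request arriving in slot 1. Split them uniformly at random into $k$ equal groups, and give group $i$ the deadline $ib$. The optimum satisfies all requests.

In a slot $t$ with $(i-1)b<t\le ib-L$, the algorithm cannot distinguish groups $i,\dots,k$. Each broadcast then hits any given one of them with probability at most $1/(k-i+1)$. The remaining slots satisfy at most $kLm$ requests. So the expected fraction satisfied is at most

$$\frac Lb+\frac1k\sum_{l=1}^k\min\Big(1,\sum_{i\le l}\frac1{k-i+1}\Big).$$

This tends to $1-1/e$ as $b,k\to\infty$. □

**Proof of (b):** Start with $mT$ pages, each with a unit request with window $[1,T]$. Whenever the algorithm satisfies a request in a slot $t\le T-L-1$, announce a new unit request for that page with window $[t+L+1,T]$. Each broadcast satisfies at most one request, so $\mathrm{ALG}\le mT$.

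At most $m$ windows start in each slot after the first. Hence for every $t$, at most $m(T-t+1)$ pages have their last window starting at $t$ or later. By Hall's theorem, all pages can be broadcast within their last windows, and this satisfies every request. Thus $\mathrm{OPT}\ge mT+\mathrm{ALG}-m(L+1)$. Let $T\to\infty$. □

**Proof of (c):** Fix integers $k,H$ and a rational $\delta\in(0,1)$. View $Z=\mathbb Z_k^H$ as the leaves of a $k$-ary tree, and write $v|_h$ for the ancestor of $v$ at depth $h$.

There are $m$ pages with each label $p\in Z$. There are $H$ stages. Each consists of $L$ slots with no profit, followed by one slot with each label $v\in Z$. Broadcasting a page labelled $p$ in slot $v$ of stage $h$ *visits* the node $(v-p)|_h$.

Choose a leaf $\ell$ uniformly at random. At the start of stage $h$, announce one request for every page and every red/white coloring of the proper descendants of $\ell|_{h-1}$. Its weight is the probability of that coloring when nodes are red independently with probability $\delta$. It earns this weight if its page visits a red node with no red proper ancestor. This defines a two-valued profit function, and the weights can be scaled to integers.

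The optimum can broadcast the pages labelled $p$ in slot $p+\ell$ of every stage. Every page then visits the whole path to $\ell$, and earns

$$\sum_{h=1}^H\big(1-(1-\delta)^{H-h+1}\big)\ge H-1/\delta.$$

In stage $h$ the algorithm knows only $\ell|_{h-1}$, so each broadcast visits the path with probability at most $1/k$. A single broadcast earns at most $\sum_{i\ge0}\delta(1-\delta)^i=1$. So visits to the path contribute at most $sH/k$ per page, on average and in expectation.

Now fix $\ell$ and the algorithm's schedule. For a page, let $n_d$ count its visits to nodes whose root path first leaves the path to $\ell$ at depth $d$, with $n_d=0$ for $d>H$. Draw a coloring from stage $h$ according to its weight. Let $h+K-1$ be the depth of the first red node on the path to $\ell$, extending the path with independently colored nodes if necessary. Then $K\ge1$ is geometric with mean $1/\delta$, and is independent of the colors off the path.

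A visit off the path can satisfy this request only if $h\le d\le h+K-1$ and the visited node is red. So such visits earn at most

$$\mathrm E\big[1-(1-\delta)^{n_h+\dots+n_{h+K-1}}\big]$$

from the page's stage-$h$ requests. For fixed $K$, the exponent averages at most $sK$ over all pages and stages. By concavity, the algorithm's expected profit per page is at most

$$H\Big(\mathrm E\big[1-(1-\delta)^{sK}\big]+\frac sk\Big).$$

As $\delta\to0$, the variable $\delta K$ converges in law to a standard exponential, so the expectation tends to $s/(s+1)$. Take $\delta$ small, and then take $k$ and $H$ large. For some fixed leaf $\ell$, the algorithm earns at most a fraction arbitrarily close to $s/(s+1)$ of the optimum. □
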